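\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ks}{K_{\mathrm{sat}}}

\begin{document}

\title{Saturation time of distributed optimization with nonconvex velocity constraints and nonuniform position constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how long nonconvex velocity constraints can keep a balanced network out of balance. For the two distributed optimization algorithms of Lin, Ren, Yang and Gui, it is shown that saturation ends after a time that is polynomial in the number of agents and independent of the dimension. Without position constraints, the exact worst-case order is found. The averaging time of the network and the travel time of an agent multiply, and the gradients add a second term, which is also sharp. Nonuniform position constraints multiply the first term by the condition number of their intersection, and this factor is attained as well. The upper bounds come from following two independent random walks backward in time. They yield a convergence rate $O(1/\sqrt{k})$, with polynomial constants, for both algorithms. The lower bounds are given by explicit undirected switching graphs.
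\end{abstract}

\section{Introduction}
Balanced communication graphs play two roles in the distributed optimization of multi-agent systems. They give all local objective functions the same weight \cite{nop}, and they make agreement fast. Article \cite{noot} showed that, for $n$ agents whose graphs are balanced and jointly strongly connected over $\eta$ steps, linear averaging halves the variance in $O(n^2\eta)$ steps, and that this is sharp. Without balance the convergence time need not be polynomial \cite{ot}. Even if all links are bidirectional, the sharp general bounds for systems with asymmetric weights are exponential in $n$ \cite{chazelle}.

Velocity constraints destroy balance, because each saturated agent rescales its incoming weights by a factor of its own. Article \cite{lrg} introduced a radial operator for nonconvex velocity sets. With this operator, Lin, Ren, Yang and Gui \cite{source} solved the optimization problem for double integrators with nonconvex velocity constraints, nonuniform position constraints and nonuniform stepsizes. Their proof first shows, without using balance, that saturation stops at some finite time, and it uses balance only afterwards. The first step rests on lower bounds for the entries of products of order $n\eta$ matrices, so the time estimate it can supply is exponential. Asymptotic convergence under nonconvex input constraints was later proved in \cite{angle,shen}, and \cite{yang} treated saturated consensus on fixed undirected graphs. Article \cite{braun} obtained polynomial gathering times for robots of bounded speed in three dimensions, but its bound requires every vertex of the convex hull to move at full speed at all times, which fails here. We know of no polynomial bound on the duration of saturation under switching balanced graphs, even for single integrators without objective functions.

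In this note, we ask how long the saturated phase lasts. Let $T$ be the sampling period, $\rho$ a speed available in every direction, $D$ the initial diameter and $G$ a gradient bound, and put $\Lambda=n^2\eta/(\rho T)$. For a fixed small lower bound on the weights, and $D$ at least of order $\rho T\log n$, the worst case for the first algorithm of \cite{source} is
\begin{equation}\label{law}
\Theta\big(\Lambda D+\Lambda^2\min\{G,\Lambda\}^2/T\big).
\end{equation}
Thus the loss of balance never causes an exponential delay, whatever the shapes of the velocity sets. It does, however, cost the product of the averaging time $n^2\eta$ and the travel time $D/(\rho T)$, where one might have expected their sum. To prove the upper bound, we first write the system as a doubly stochastic one in which every altered row forces a long jump. Second, we show that two independent backward random walks separate at speed of order $1/\Lambda$ as long as the agents are far apart. We then extend the analysis to position sets that lie in a ball of radius $R$ and share a ball of radius $\delta$. For zero objectives and sufficiently large $\delta$, the worst case becomes $\Theta(\Lambda R^2/\delta)$. An explicit optimization rate follows for both algorithms. Finally, we construct graphs on which saturation itself holds two groups of agents apart, which gives the lower bounds.

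\section{Preliminaries}
A weighted directed graph on $\{1,\dots,n\}$ has $a_{ij}>0$ if agent $i$ receives information from agent $j\ne i$, and $a_{ij}=0$ otherwise. It is balanced if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. The graph of a nonnegative matrix is given by its positive entries. We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. The projection $P_Y$ onto a closed convex set $Y$ is nonexpansive, and $\langle x-P_Y(x),P_Y(x)-y\rangle\ge0$ for all $y\in Y$.

\begin{lemma}[{\cite[Lemmas 3 and 4 of the arXiv version]{noot}}]\label{noot}
Let $W_1,\dots,W_\eta$ be doubly stochastic $N\times N$ matrices with positive diagonals and all positive entries at least $\mu$. Suppose that the union of their graphs is strongly connected. If $x_{(1)}\ge\dots\ge x_{(N)}$ are the entries of $x\in\R^N$, then
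\[
\|x\|^2-\|W_\eta\cdots W_1x\|^2\ge\frac\mu2\sum_{i=1}^{N-1}(x_{(i)}-x_{(i+1)})^2 .
\]
\end{lemma}

The lemma is stated in \cite{noot} for the sample variance, which is equivalent because the mean is preserved.

\section{Model}
As in \cite{source}, agent $i$ has position $r_i(k)\in H_i\subseteq\R^m$, velocity $v_i(k)\in V_i\subseteq\R^m$ and dynamics
\begin{equation}\label{dyn}
r_i(k+1)=P_{H_i}[r_i(k)+Tv_i(k)],\qquad v_i(k+1)=u_i(k),
\end{equation}
where $H_i$ is closed and convex.

\begin{assumption}\label{aV}
Each $V_i$ is compact and contains $B(0,\rho)$, where $\rho>0$.
\end{assumption}

The sets $V_i$ may be nonconvex, asymmetric and different from each other. The constraint operator of \cite{lrg} is $S_{V_i}(x)=\sigma x$, where $\sigma$ is the largest number in $(0,1]$ for which the segment from $0$ to $\sigma x$ lies in $V_i$. Note that $\sigma<1$ implies $\|S_{V_i}(x)\|\ge\rho$.

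\section{Problem Formulation and Algorithm}
The agents seek a minimizer of $F=\frac1n\sum_if_i$ on $H=\bigcap_iH_i$, where each $f_i:\R^m\to\R$ is convex and differentiable. With the argument $k$ omitted, both algorithms of \cite{source} can be written as
\begin{equation}\label{alg}
\begin{aligned}
&y_i(k+1)=y_i+T\arctan(e^{\|r_i\|}),\qquad h_i=\lambda T\textstyle\sum_ja_{ij}(r_j-r_i),\\
&q_i=(1-p_iT)v_i+\tfrac{p_i}{2}h_i,\qquad w_i=r_i+Tv_i+\tfrac{2}{p_i}q_i,\\
&\hat g_i=\nabla f_i(w_i)/\sqrt{y_i},\qquad \hat u_i=q_i-\tfrac{p_i}{2}\hat g_i,\qquad
u_i=\begin{cases}\hat u_i,&\text{if }S_{V_i}(\hat u_i)=\hat u_i,\\ S_{V_i}(q_i),&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
In the second case we call agent $i$ \emph{saturated}, write $S_{V_i}(q_i)=\sigma_iq_i$ and put $g_i=0$. In the first case we put $\sigma_i=1$ and $g_i=\hat g_i$. The two algorithms are the following.

\emph{Algorithm A.} Here $H_i=\R^m$ and $\lambda=1$. The gains obey $1-p_i(k+1)T=\sigma_i(k)(1-p_i(k)T)$, and $\hat g_i$ is replaced by $0$ whenever $\|\nabla f_i(w_i)\|^2>\sqrt{y_i}$.

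\emph{Algorithm B.} Here the sets $H_i$ are bounded, $\lambda=1/2$ and the gains $p_i$ are constant.

The \emph{saturation time} $\Ks$ is the first time from which no agent is ever saturated. Our problem is to find its worst-case order.

\begin{assumption}\label{aG}
The graph is balanced at every time, and the union of any $\eta$ consecutive graphs is strongly connected.
\end{assumption}

\begin{assumption}\label{aP}
For all $i$, $p_i(0)T<1$ and $y_i(0)\ge T$. There is $\mu>0$ such that, at all times, $\lambda Ta_{ij}\ge\mu$ on every edge and $p_i(0)T/2-\lambda T\sum_ja_{ij}\ge\mu$ for every $i$.
\end{assumption}

These are the graph and gain conditions of \cite{source}, with $\eta$ changed by at most a factor of two and the margin given the name $\mu$. The condition on $y_i(0)$ is a normalization, since $y_i(2)\ge T$ for any positive initial value. Assumptions \ref{aV}--\ref{aP} are in force from now on.

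\section{Saturation time analysis}
We use the variables $z_i=r_i+2v_i/p_i$ of \cite{source}. Let $N=2n$, let $\phi_1(k),\dots,\phi_N(k)$ be the points $r_1(k),z_1(k),\dots,r_n(k),z_n(k)$, and call their indices nodes. Put
\[
d(k)=\max_{a,b}\|\phi_a(k)-\phi_b(k)\|,\qquad
\Gamma(s,t)=\sum_{k=s}^{t-1}\max_i\|g_i(k)\|,\qquad
M=2\cdot10^6\,n^2\eta/\mu^2 .
\]
The projection error is $\nu_i(k)=r_i(k)+Tv_i(k)-r_i(k+1)$. It vanishes for Algorithm A.

The lemmas of this section hold for both algorithms. Lemma \ref{lift} describes the rows altered by saturation. Lemma \ref{escape} shows that a backward random walk soon leaves any small ball containing few nodes. Lemma \ref{main} deduces that the diameter cannot remain large for long, and Lemma \ref{stay} shows that it eventually remains small.

\begin{lemma}\label{lift}
There are stochastic matrices $\Psi(k)$ and $W(k)$ such that
\begin{equation}\label{sys}
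\phi_a(k+1)=\sum_b\Psi_{ab}(k)\phi_b(k)+e_a(k),
\end{equation}
where $e_a=-\nu_i$ for the node $r_i$ and $e_a=-\nu_i-g_i$ for the node $z_i$, and the following statements hold.\\
(1) Any $\eta$ consecutive matrices $W(k)$ satisfy the hypotheses of Lemma \ref{noot}.\\
(2) If row $a$ of $\Psi(k)$ differs from row $a$ of $W(k)$, then $\Psi_{ab}(k)\ge\mu$ and $\|\phi_a(k+1)-\phi_b(k)\|\ge\rho T$ for some $b$.
\end{lemma}
\begin{proof}
In both algorithms $p_i(k)\le p_i(k+1)<1/T$. With $\beta_i=p_i(k)T/2<1/2$ and $\tilde r_i=r_i+Tv_i$, we have
\begin{equation}\label{W}
\tilde r_i=(1-\beta_i)r_i+\beta_iz_i,\qquad
w_i=(1-\beta_i)z_i+\Big(\beta_i-\lambda T\sum_ja_{ij}\Big)r_i+\lambda T\sum_ja_{ij}r_j .
\end{equation}
Let these be the rows of $W(k)$. The columns sum to one because the graph is balanced. The nodes $r_i$ and $z_i$ are linked in both directions, so (1) follows from Assumptions \ref{aG} and \ref{aP}.

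Put $\theta_i=\sigma_i(k)p_i(k)/p_i(k+1)\in(0,1]$, which equals $1$ when $\sigma_i=1$. Since $2q_i/p_i=w_i-\tilde r_i$,
\[
r_i(k+1)=\tilde r_i-\nu_i,\qquad z_i(k+1)=(1-\theta_i)\tilde r_i+\theta_iw_i-\nu_i-g_i .
\]
Together with (\ref{W}), this defines $\Psi(k)$. Only the row of a node $z_i$ with $\sigma_i<1$ can be altered. That row gives weight at least $\mu$ to each of $r_i(k)$ and $z_i(k)$, because both rows in (\ref{W}) do. Moreover,
\[
\|z_i(k+1)-r_i(k+1)\|=2\|v_i(k+1)\|/p_i(k+1)\ge2\rho T .
\]
Suppose that $r_i(k)$ and $z_i(k)$ were both at distance less than $\rho T$ from $z_i(k+1)$. Then $\|r_i(k+1)-r_i(k)\|\le\beta_i\|z_i(k)-r_i(k)\|<\rho T$, and the triangle inequality would contradict the last display.
\end{proof}

Fix a trajectory and a terminal time $t$. The \emph{backward walk} is the Markov chain $I_t,I_{t-1},\dots,I_0$ on the nodes with $I_t=1$ and $\Pr(I_k=b\mid I_{k+1}=a)=\Psi_{ab}(k)$. Such chains are a standard tool for linear consensus; see, e.g., \cite{bm}. Put
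\[
X_k=\phi_{I_k}(k),\qquad \bar e(k)=\Ex\|e_{I_{k+1}}(k)\|,\qquad E(s,t)=\sum_{k=s}^{t-1}\bar e(k),\qquad \tau_l=4^l\lceil128/\mu\rceil\eta .
\]

\begin{lemma}\label{escape}
Let $0<\omega\le\rho T$, let $l\ge0$ be an integer, and let $0\le t''=t'-\tau_l<t'\le t$. Suppose that $d(k)\ge\omega$ for $t''<k\le t'$. For a node $a$, let $U_a(k)=\{b:\|\phi_b(k)-\phi_a(t')\|<\omega/2\}$. If $|U_a(t'')|\le2^l$, then
\[
\Pr\big(I_k\notin U_a(k)\text{ for some }k\in[t'',t']\ \big|\ I_{t'}=a\big)\ge\mu/2 .
\]
\end{lemma}
\begin{proof}
We first run the walk from $a$ with $W$ in place of $\Psi$, and use Nash's method \cite{nash}. Remove this walk if it is outside $U_a$ at one of the times $t'-j\eta$. Let $\varrho_j\in\R^N$ be the distribution of the surviving walk at time $t'-j\eta$, and let $Q_j=\|\varrho_j\|^2$. We claim that the surviving mass at time $t''$ is at most $1/2$, and we may assume that all $Q_j$ are positive.

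For $j<\tau_l/\eta$ the vector $\varrho_j$ has a zero entry, since $d(t'-j\eta)\ge\omega$. Its largest entry $\varrho_{\max}$ is at least $Q_j$, and at most $2/\varrho_{\max}$ entries exceed $\varrho_{\max}/2$. By the Cauchy--Schwarz inequality, the squared gaps between its sorted entries sum to at least $\varrho_{\max}^3/8$. Lemma \ref{noot}, applied to the transposed matrices, gives $Q_{j+1}\le Q_j-\mu Q_j^3/16$, and hence $Q_{j+1}^{-2}\ge Q_j^{-2}+\mu/8$. At $j=\tau_l/\eta$ we obtain $Q_j\le2^{-l}/4$. The surviving mass is at most $(|U_a(t'')|Q_j)^{1/2}\le1/2$, as claimed.

A path that uses only unaltered rows has the same probability under $\Psi$ and $W$. Therefore, with probability at least $1/2$, the true walk reaches a moment in the window at which it is outside $U_a$ or is about to use an altered row. Consider the first such moment. If the walk is still in $U_a$, Lemma \ref{lift}(2) shows that its next jump has length at least $\omega$ with conditional probability at least $\mu$. Such a jump leaves an open ball of radius $\omega/2$.
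\end{proof}

\begin{lemma}\label{main}
Let $0<\omega\le\rho T$. If $d(k)\ge\omega$ for $s<k\le t$, then
\[
t-s\le M\Big(1+\frac{d(s)+3E(s,t)}{\omega}\Big).
\]
\end{lemma}
\begin{proof}
Let $\psi(x)=\|x\|^2/(6\omega)$ for $\|x\|\le3\omega$, and $\psi(x)=\|x\|-3\omega/2$ otherwise. Let $\chi(x)=\min\{\|x\|,\omega\}^2/(6\omega)$. Both functions are $1$-Lipschitz, and $\psi$ is convex. For $\|x\|\le2\omega$,
\begin{equation}\label{breg}
\psi(x+x')\ge\psi(x)+\langle\nabla\psi(x),x'\rangle+\chi(x').
\end{equation}
Indeed, equality holds for $\|x'\|\le\omega$, and the excess of a convex function over a tangent plane is nondecreasing along rays from the point of tangency. Let $(I',X')$ be an independent copy of the walk, and put $\Phi(k)=\Ex\psi(X_k-X'_k)$. Then $0\le\Phi(k)\le d(k)$.

\emph{Step 1: choice of a time scale.} Let $s+M\le t'\le t$ and $\bar l=\lceil\log_2N\rceil$, so that $\tau_{\bar l}\le M$. Put node $a$ in the class $\mathcal A_l$ if $l$ is the least nonnegative integer with $|U_a(t'-\tau_l)|\le2^l$. The classes $\mathcal A_0,\dots,\mathcal A_{\bar l}$ partition the nodes. Since $\sum_{l\le\bar l}2^{l/2}<5\sqrt N$, some $l$ satisfies
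\[
\Pr(I_{t'}\in\mathcal A_l)\ge2^{l/2}/(5\sqrt N).
\]
Choose a maximal subset of $\mathcal A_l$ whose points $\phi_a(t')$ are pairwise at distance at least $\omega$. If $l\ge1$, the corresponding sets $U_a(t'-\tau_{l-1})$ are disjoint and each has more than $2^{l-1}$ elements. Hence the subset has at most $2N/2^l$ members, and this is trivially true for $l=0$ too. It follows that $\mathcal A_l$ splits into at most $2N/2^l$ groups, each of diameter at most $2\omega$ at time $t'$. By independence and the Cauchy--Schwarz inequality,
\begin{equation}\label{close}
\Pr\big(I_{t'}\in\mathcal A_l,\ \|X_{t'}-X'_{t'}\|\le2\omega\big)\ge\frac{2^l}{25N}\cdot\frac{2^l}{2N}=\frac{4^l}{200n^2}.
\end{equation}

\emph{Step 2: separation of the walks.} Let $t''=t'-\tau_l$, and let $\Ex_*$ denote expectation given $I_{t'}$ and $I'_{t'}$. By (\ref{sys}),
\[
Y_k=X_k+\sum_{j=k}^{t'-1}e_{I_{j+1}}(j)
\]
is a martingale as $k$ decreases from $t'$ to $t''$. It satisfies $\|Y_k-X_k\|\le Z:=\sum_{j=t''}^{t'-1}\|e_{I_{j+1}}(j)\|$. Define $Y'$ and $Z'$ in the same way. Let $\vartheta$ be the first time met by the walk at which $\|X_k-X_{t'}\|\ge\omega/2$, or $t''$ if there is none in the window. Jensen's inequality and optional stopping give
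\[
\Ex_*\psi(X_{t''}-X'_{t''})+\Ex_*(Z+Z')\ge\Ex_*\psi(Y_{t''}-Y'_{t''})\ge\Ex_*\psi(Y_\vartheta-X'_{t'})\ge\psi(X_{t'}-X'_{t'}).
\]
On the event in (\ref{close}), inequality (\ref{breg}) and Lemma \ref{escape} improve the last step by
\[
\Ex_*\chi(Y_\vartheta-X_{t'})\ge\Ex_*\chi(X_\vartheta-X_{t'})-\Ex_*Z\ge\frac{\omega}{24}\cdot\frac\mu2-\Ex_*Z .
\]
Taking expectations and using $\tau_l\le129\cdot4^l\eta/\mu$, we obtain
\begin{equation}\label{gain}
\Phi(t'')\ge\Phi(t')+\frac{\omega(t'-t'')}{M}-3\sum_{k=t''}^{t'-1}\bar e(k).
\end{equation}

\emph{Step 3: summation.} Starting at $t$, apply (\ref{gain}) repeatedly until a time $t^*\in[s,s+M)$ is reached. The argument of Step 2 without the improvement gives $\Phi(s)\ge\Phi(t^*)-2\sum_{k=s}^{t^*-1}\bar e(k)$. Adding these inequalities yields $d(s)\ge\omega(t-s-M)/M-3E(s,t)$.
\end{proof}

The next lemma uses the following bounds, where $\kappa\ge1$ and $D\ge0$ are constants and $s\le t$ are arbitrary:
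\begin{equation}\label{cond}
\begin{gathered}
d(t)\le D+2\Gamma(0,t),\qquad d(t)\le4\kappa d(s)+2\Gamma(s,t),\\
E(s,t)\le\kappa\min\{D,4\kappa d(s)\}+3\kappa\Gamma(s,t).
\end{gathered}
\end{equation}

\begin{lemma}\label{stay}
Suppose that (\ref{cond}) holds. Let $0<\epsilon\le\rho T$ and $\bar g=\epsilon/(360\kappa^2M)$. Suppose that $\|\nabla f_i(w_i(k))\|\le G$ for all $i,k$, and let $t_0=\lceil16G^2/(\bar g^2T)\rceil$. Then $d(k)\le\epsilon$ and no agent is saturated for
\[
k\ge C\big(t_0+M\kappa D/\epsilon+M\kappa^2\log(2\kappa)\big).
\]
For Algorithm A the same holds with $t_0=\lceil256/(\bar g^4T)\rceil$ and no bound on the gradients.
\end{lemma}
\begin{proof}
Since $y_i(k)\ge(k+1)T/4$, we have $\|\hat g_i(k)\|\le2G((k+1)T)^{-1/2}$. In Algorithm A we also have $\|\hat g_i(k)\|\le y_i(k)^{-1/4}\le2((k+1)T)^{-1/4}$. The average of either bound over $s\le k<t$ is at most twice its value at $k=t-1$. Hence, for either choice of $t_0$,
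\[
\|\hat g_i(t)\|\le\bar g\quad\text{and}\quad\Gamma(s,t)\le(t-s)\bar g\qquad\text{whenever }t\ge t_0,\ s\le t .
\]
Let $j^*=\lceil\log_2(10\kappa)\rceil$ and $\omega_*=2^{-j^*}\epsilon$, so that $\epsilon/(20\kappa)\le\omega_*\le\epsilon/(10\kappa)$. For $\omega\in[\omega_*,\epsilon]$ we have $9\kappa M\bar g/\omega\le1/2$. Thus, if $t\ge t_0$ and $d\ge\omega$ on $(s,t]$, Lemma \ref{main} and (\ref{cond}) give
\begin{equation}\label{exc}
t-s\le2M\Big(1+\frac{d(s)+3\kappa\min\{D,4\kappa d(s)\}}{\omega}\Big).
\end{equation}

First take $s=t_0$ and $\omega=\epsilon$. Since $d(t_0)\le D+2t_0\bar g$, the diameter is below $\epsilon$ at some time between $t_0$ and $C(t_0+M+M\kappa D/\epsilon)$. Next, the right side of (\ref{exc}) is at most $54\kappa^2M$ whenever $d(s)<2\omega$. By successive halving, the diameter falls below $\omega_*$ within $j^*(54\kappa^2M+1)$ further steps.

For any later time $t$, let $s\le t$ be the last time with $d(s)<\omega_*$. Then $t-s\le54\kappa^2M$, and so $d(t)\le4\kappa\omega_*+108\kappa^2M\bar g\le\epsilon$. Finally, $\hat u_i=\frac{p_i}{2}(w_i-\tilde r_i-\hat g_i)$, and (\ref{W}) gives $\|\hat u_i(t)\|\le(d(t)+\bar g)/(2T)\le\rho$. Hence agent $i$ is not saturated.
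\end{proof}

\begin{theorem}\label{thA}
Consider Algorithm A with $d(0)\le D$ and $\|\nabla f_i(w_i(k))\|\le G$ for all $i,k$, where $G=\infty$ is allowed. Let $0<\epsilon\le\rho T$ and $\Lambda_\epsilon=n^2\eta/(\mu^2\epsilon)$. Then $d(k)\le\epsilon$ and no agent is saturated for all
\[
k\ge C\big[\Lambda_\epsilon(D+\epsilon)+\Lambda_\epsilon^2\min\{G,\Lambda_\epsilon\}^2/T\big].
\]
In particular, the right side with $\epsilon=\rho T$ bounds $\Ks$.
\end{theorem}
\begin{proof}
Since $\nu_i=0$, equation (\ref{sys}) gives $d(t)\le d(s)+2\Gamma(s,t)$ and $E(s,t)\le\Gamma(s,t)$. So (\ref{cond}) holds with $\kappa=1$. Apply Lemma \ref{stay} with the smaller of the two values of $t_0$.
\end{proof}

\begin{remark}\label{first}
If all $f_i$ vanish, Theorem \ref{thA} can be restarted after each halving of the diameter below $\rho T$. Agreement to within $\epsilon\le\rho T$ then takes at most
\[
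C\mu^{-2}n^2\eta\big(1+D/(\rho T)+\log(\rho T/\epsilon)\big)
\]
steps. The logarithmic term has the order in $n$ and $\eta$ found in \cite{noot} for linear averaging. The same bound holds for the single integrators $r_i(k+1)=r_i+TS_{V_i}[\sum_ja_{ij}(r_j-r_i)]$, provided that $Ta_{ij}\ge\mu$ on edges and $1-T\sum_ja_{ij}\ge\mu$. Indeed, statements (1) and (2) of Lemma \ref{lift} then hold on $n$ nodes, with $e_a=0$ and $b=a$.
\end{remark}

\section{Extension to the case with nonuniform convex position constraints}
In Algorithm B an agent can be saturated while it hardly moves, because its velocity points out of $H_i$. We therefore have to bound the projection errors met by the backward walk.

\begin{assumption}\label{aH}
There are $\bar x\in\R^m$ and $0<\delta\le R$ such that $B(\bar x,\delta)\subseteq H$ and $H_i+\frac{2}{p_i}V_i\subseteq B(\bar x,R)$ for all $i$.
\end{assumption}

This is the interior point condition of \cite{source}, with $R$ chosen so that all $\phi_a(k)$ and $w_i(k)$ lie in $B(\bar x,R)$. We put $\kappa=R/\delta$, and let $G$ bound all $\|\nabla f_i\|$ on this ball.

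\begin{lemma}\label{wall}
Let $B(x,\delta')\subseteq H$ with $\delta'\ge0$. If $a$ is one of the two nodes of agent $i$, then at every time
\[
\Big\|\sum_b\Psi_{ab}\phi_b-\nu_i-x\Big\|^2\le\sum_b\Psi_{ab}\|\phi_b-x\|^2-2\delta'\|\nu_i\| .
\]
\end{lemma}
\begin{proof}
The weight $\beta'$ of $z_i$ in row $a$ is at least $\beta_i$. Put $z'=z_i-\nu_i/\beta'$ and $r^+=r_i(k+1)$. Then
\[
z'-x=(r^+-x)+\frac{1-\beta_i}{\beta_i}(r^+-r_i)+\Big(\frac1{\beta_i}-\frac1{\beta'}\Big)\nu_i .
\]
The projection inequality gives $\langle\nu_i,r^+-x\rangle\ge\delta'\|\nu_i\|$ and $\langle\nu_i,r^+-r_i\rangle\ge0$. Hence $\langle\nu_i,z'-x\rangle\ge\delta'\|\nu_i\|$, and so $\|z'-x\|^2\le\|z_i-x\|^2-2\delta'\|\nu_i\|/\beta'$. The point $\sum_b\Psi_{ab}\phi_b-\nu_i$ is the convex combination given by row $a$ with $z_i$ replaced by $z'$. The claim follows from the convexity of the squared norm.
\end{proof}

\begin{lemma}\label{condB}
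Under Assumption \ref{aH}, Algorithm B satisfies (\ref{cond}) with $D=2R$. Moreover, $\operatorname{dist}(r_j(s),H)\le\kappa d(s)$ for all $j,s$.
\end{lemma}
\begin{proof}
The first bound in (\ref{cond}) is clear. Following \cite{nop}, let $d=d(s)$ and $x=(\delta r_j(s)+d\bar x)/(\delta+d)$. If $d=0$, then $x\in H$. Otherwise, for each $i$, the point $x$ is a convex combination of $r_i(s)$ and $\bar x+\frac\delta d(r_j(s)-r_i(s))$, both of which lie in $H_i$. Thus $x\in H$ in all cases, and $\|x-r_j(s)\|\le\kappa d$.

All points $\phi_a(s)$ are within $2\kappa d$ of $x$. By Lemma \ref{wall} with $\delta'=0$, all points $\phi_a(t)$ are within $2\kappa d+\Gamma(s,t)$ of $x$. This proves the second bound in (\ref{cond}), and also
\[
\|X_s-X_t\|\le\min\{2R,4\kappa d\}+\Gamma(s,t).
\]
Now apply Lemma \ref{wall} to the ball $B(\bar x,\delta)$. Since $\|\phi_a(k+1)-\bar x\|\le R$, each node $a$ of agent $i$ satisfies
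\[
2\delta\|\nu_i(k)\|\le\sum_b\Psi_{ab}(k)\|\phi_b(k)-\bar x\|^2-\|\phi_a(k+1)-\bar x\|^2+2R\|g_i(k)\| .
\]
Set $a=I_{k+1}$, take expectations and sum over $s\le k<t$. The squared distances telescope to at most $2R\,\Ex\|X_s-X_t\|$. Therefore $E(s,t)\le\kappa\Ex\|X_s-X_t\|+(\kappa+1)\Gamma(s,t)$, which gives the third bound.
\end{proof}

\begin{theorem}\label{thB}
Consider Algorithm B under Assumption \ref{aH}, and let $0<\epsilon\le\rho T$. Then $d(k)\le\epsilon$ and no agent is saturated for all
\[
k\ge K(\epsilon):=C\big[\Lambda_\epsilon\kappa R+\mu^{-2}n^2\eta\,\kappa^2\log(2\kappa)+\Lambda_\epsilon^2\kappa^4G^2/T\big].
\]
\end{theorem}
\begin{proof}
Combine Lemmas \ref{stay} and \ref{condB}.
\end{proof}

We now derive an optimization rate for both algorithms. Let $x^*$ minimize $F$ on $H$. For Algorithm A we assume, as in \cite{source}, that each $f_i$ has a nonempty bounded set of minimizers. Each $f_i$ is then coercive, so there is $R_1$ such that $f_i(w)\ge f_i(x^*)+1/2$ for all $i$ whenever $\|w-x^*\|\ge R_1$. If $w_i$ is such a point and $g_i\ne0$, then $\|g_i\|^2\le y_i^{-1/2}\le2\langle g_i,w_i-x^*\rangle$, and the gradient step does not increase the distance to $x^*$. In every case $\|g_i\|\le T^{-1/4}$. By induction, all $\phi_a(k)$ remain in $B(x^*,R)$, where
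\[
R=\max\big\{\max_a\|\phi_a(0)-x^*\|,\ R_1+T^{-1/4}\big\}.
\]
This is essentially the boundedness argument of \cite{source}, and $R$ does not depend on the graphs. For Algorithm A we use this $R$, put $\kappa=1$, and let $G$ bound the gradients on $B(x^*,R)$. By Theorem \ref{thA}, the conclusion of Theorem \ref{thB} then holds for Algorithm A too.

\begin{theorem}\label{rate}
For either algorithm, under the conditions just stated, let
\[
K_1=2K(\rho T)+\big(4G^4+\max_iy_i(0)\big)/T,\qquad A=\kappa^2\mu^{-2}n^2\eta\,(R+G/\sqrt T).
\]
For an integer $K\ge K_1$, let $\hat r_j$ be the average of $r_j(k)$ over $K\le k<2K$ with weights proportional to $y_j(k)^{-1/2}$. Then every agent $j$ satisfies $\operatorname{dist}(\hat r_j,H)\le C\kappa A/\sqrt K$ and
\[
F(\hat r_j)-F(x^*)\le C\Big[\frac{R^2\sqrt T+(1+R)GA}{\sqrt K}+\frac{GRK_1}{K}\Big].
\]
\end{theorem}
\begin{proof}
Let $k\ge K_1$. For $\epsilon=\min\{\rho T,CA/\sqrt k\}$ with $C$ large enough, we have $K(\epsilon)\le k$. Hence $d(k)\le CA/\sqrt k$, and the distance bound follows from Lemma \ref{condB} and convexity. Also, no agent is saturated and $y_i(k)\ge G^4$. Thus $\Psi(k)=W(k)$ and $g_i=\alpha_i\nabla f_i(w_i)$, where $\alpha_i=y_i^{-1/2}$.

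For $K\le k<2K$ we have $KT/4\le y_i(k)\le5KT$. The function $\arctan(e^{\|r\|})$ is $1$-Lipschitz and has oscillation less than one, so
\[
|y_i(k)-y_j(k)|\le\max_ly_l(0)+T\sum_{s<k}\min\{1,d(s)\}.
\]
It follows that $|\alpha_i/\alpha_j-1|\le\Delta:=C(K_1/K+A/\sqrt K)$.

Let $\mathcal V(k)=\sum_a\|\phi_a(k)-x^*\|^2$. Lemma \ref{wall} with $\delta'=0$ and the double stochasticity of $W(k)$ give
\[
\mathcal V(k+1)\le\mathcal V(k)-2\sum_i\alpha_i\langle\nabla f_i(w_i),w_i-\nu_i-x^*\rangle+G^2\sum_i\alpha_i^2 .
\]
Both $\|\nu_i\|$ and $\|w_i-r_j\|$ are at most $d(k)$, so the inner product is at least $f_i(r_j)-f_i(x^*)-2Gd(k)$. Since $|f_i(r_j)-f_i(x^*)|\le2GR$, we obtain
\[
2\alpha_j[F(r_j)-F(x^*)]\le\frac{\mathcal V(k)-\mathcal V(k+1)}{n}+C\alpha_j\big[Gd(k)+GR\Delta+G^2\alpha_j\big].
\]
Sum over $K\le k<2K$, and use $\mathcal V(K)\le8nR^2$, $\sum_k\alpha_j(k)\ge c\sqrt{K/T}$ and the convexity of $F$.
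\end{proof}

\section{Worst-Case Examples}
The examples consist of $n=2L$ agents, with $L$ large. The \emph{upper} agents $1,\dots,L$ form a path, and the \emph{lower} agents are their mirror images. Joint connectivity is provided by a link between agent $1$ and its image, which draws agent $1$ one unit inward each time it is used. Saturation can return this loss: when one agent pulls three others, it moves one unit inward while each of them moves one unit outward. We use a cascade of such stars to return all but $O(1/L)$ of the loss, so that the whole group moves only $O(1/L^2)$ units per round.

Let $\mathsf A=I-\mathsf L/400$, where $\mathsf L$ is the Laplacian of the unweighted path. Let $J$ be the largest integer with $400\cdot2^{J+3}\le L$, and put
\[
s_j=1+800(2^j-1)\quad(0\le j\le J),\qquad\gamma=2^{-J-1}/L .
\]
Then $s_J\le L/4$ and $1600/L^2\le\gamma\le3200/L^2$. For $1\le j\le J$, \emph{star $j$} has center $s_j$ and leaves $s_{j-1}+1,s_{j-1}+2,s_{j-1}+3$. Define pulses $b(t)\in\R^L$, $t\ge1$, as follows. If $t$ is odd, $b(t)$ equals $-1$ at agent $1$. If $t$ is an odd multiple of $2^{j+1}$ with $1\le j\le J$, it equals $-1$ at the center of star $j$ and $+1$ at its leaves. All other entries are zero.

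\begin{lemma}\label{wave}
There is $\xi\in\R^L$, with $0=\xi_1\le\dots\le\xi_L\le C\log L$, that has the following property. Let $x(0)=\xi+o(0)\one$ and
\begin{equation}\label{rec}
\begin{aligned}
x(t)&=\mathsf Ax(t-1)+b(t)+\varpi(t)\one+\zeta(t),\\
o(t)&=o(t-1)-\gamma+\varpi(t)+\one^T\zeta(t)/L,
\end{aligned}
\end{equation}
where $o(0),\varpi(t)\in\R$ and $\|\zeta(t)\|_1\le1/(400L)$. Then, for all $t$,\\
(1) $\|x(t)-\xi-o(t)\one\|_\infty\le20$;\\
(2) $\|(\mathsf A-I)x(t)\|_\infty\le0.7$;\\
(3) in the vector $\mathsf Ax(t)$, each center exceeds each of its leaves by an amount in $[10^4,2\cdot10^5]$.
\end{lemma}
\begin{proof}
Let $\bar b$ be the time average of $b(t)$, and let $B_s=-\sum_{s'\le s}\bar b_{s'}$. Star $j$ is used with frequency $2^{-j-2}$. Hence $2^{-j-2}\le B_s\le2^{-j}$ for $s_{j-1}\le s<s_j$, and $B_s=\gamma L$ for $s\ge s_J$. Define $\xi_1=0$ and
\[
\xi_{s+1}-\xi_s=400(B_s-\gamma s).
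\]
Then $\mathsf A\xi+\bar b=\xi-\gamma\one$. For $s_{j-1}\le s<s_j$ the increments lie in $[50\cdot2^{-j},400\cdot2^{-j}]$, because $\gamma s\le2^{-J-3}$. For $s\ge s_J$ they lie in $[0,400\gamma L]$. Thus $\xi$ is nondecreasing, $\xi_L\le C\log L$, and in $\xi$ each center exceeds its leaves by an amount in $[19925,160000]$. Since $\|\bar b+\gamma\one\|_\infty\le1/2$ and $\|\mathsf A-I\|_\infty\le1/100$, statements (2) and (3) follow from (1).

Let $\zeta^0$ be $\zeta$ with its mean removed. The vector in (1) equals
\[
\sum_{t'=1}^t\mathsf A^{t-t'}\big(b(t')-\bar b+\zeta^0(t')\big).
\]
The eigenvalues of $\mathsf A$ other than $1$ are $\lambda_i=1-\frac1{100}\sin^2\frac{\pi i}{2L}$, $1\le i<L$, and $0\le\lambda_i\le1-i^2/(100L^2)$. Its orthonormal eigenvectors are cosine vectors with entries of modulus at most $\sqrt{2/L}$. So $\zeta^0$ contributes at most $\frac1{400L}\cdot\frac2L\sum_i100L^2/i^2<1$ to each entry.

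The partial sums $\mathsf u(t)=\sum_{t'\le t}(b(t')-\bar b)$ satisfy $\|\mathsf u(t)\|_\infty\le1/2$, since the number of odd multiples of $2^l$ up to $t$ is $\lfloor t/2^{l+1}+1/2\rfloor$. They are supported on the blocks $\{s_j,\dots,s_j+3\}$, $0\le j\le J$. By summation by parts, the remaining contribution is
\[
\mathsf u(t)-\sum_{t'=1}^{t-1}\mathsf A^{t-1-t'}(I-\mathsf A)\mathsf u(t').
\]
Let $q=\max\{|s-s'|-1,0\}$. The $(s,s')$ entry of $\mathsf A^k(I-\mathsf A)$ vanishes for $k<q$, and hence
\[
\sum_{k\ge0}\big|[\mathsf A^k(I-\mathsf A)]_{ss'}\big|\le\frac2L\sum_{i=1}^{L-1}\lambda_i^q\le\min\{2,18/\sqrt q\}.
\]
Fix $s$ and a block nearest to it. If $s'$ lies in a different block, with index $j$, then $|s-s'|\ge(400\cdot2^j-3)/2$, so $q\ge100\cdot2^j$. The remaining contribution at $s$ is therefore at most $\frac12+\frac12(8+7.2\sum_{j\ge0}2^{-j/2})<18$.
\end{proof}

Both examples use the same schedule. Let $\eta\ge8$ and $\ell=\lfloor\eta/2\rfloor$. Round $t$ consists of the times $(t-1)\ell,\dots,t\ell-1$. We call $\lambda Ta_{ij}/2$ the effective weight of an edge. At the first time of a round, the graph consists of the two paths, with effective weights $1/400$. At the third time it is a mirror symmetric \emph{pulse graph}, specified below, which for odd $t$ joins agent $1$ to its image. At all other times it is empty. All graphs are undirected, and Assumption \ref{aG} holds.

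We first analyze the limiting gains $p_i=1/T$. Then $Tq_i$ is the sum of the differences $r_j-r_i$ multiplied by the effective weights, and a command issued at time $k$ moves the agent only between times $k+1$ and $k+2$.

\begin{theorem}\label{lowA}
Let $n\ge C$ be even, $\eta\ge8$, $D\ge C\rho T\log n$, $0<G\le\infty$ and $\Lambda=n^2\eta/(\rho T)$. There is an instance of Algorithm A with $m=1$, $V_i=[-\rho,\rho]$, $\mu=10^{-5}$ and $d(0)\le D$, in which each $f_i$ has a unique minimizer and $|f_i'|\le G$, such that
\[
\Ks\ge c\big[\Lambda D+\Lambda^2\min\{G,\Lambda\}^2/T\big].
\]
\end{theorem}
\begin{proof}
The pulse graph is the edge from agent $1$ to its image, or star $j$ and its image, or empty, according to $b(t)$. All effective weights are $1/400$. Put
\[
\Lambda_0=\ell/(8\gamma\rho T),\qquad g=\min\{G,\Lambda_0/2\},\qquad y_i(0)=y_0=\max\{T,g^2\Lambda_0^2\}.
\]
Note that $\Lambda_0\ge c\Lambda$. Let the $f_i$ be Huber functions of slope $g$, with minimizers so remote that, throughout the finite horizon considered below, $f_i'=-g$ near $w_i(k)$ for upper agents and $f_i'=g$ for lower agents. This is possible because the speeds are bounded. All agents start at rest, the upper ones at $\rho Tx(0)$ with $o(0)=D/(4\rho T)$ and the lower ones at the opposite points. Then $d(0)\le D$.

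Consider first the limiting system with $p_i=1/T$ and $y_i(k)=y_0+\pi kT/2$. Since $\sqrt{y_0}\ge2g^2$, no gradient is discarded for being too large. In units of $\rho T$, the gradient adds
\[
\varepsilon_k=\frac{4\gamma}{\ell}\cdot\frac{g\Lambda_0}{\sqrt{y_i(k)}}\le\gamma
\]
to the displacement commanded by each unsaturated upper agent at time $k$.

We show by induction that the upper positions at time $t\ell$ are $\rho Tx(t)$, with $x$ obeying (\ref{rec}), as long as $o(t-1)\ge o(0)/2$. At the path step no agent is saturated, by Lemma \ref{wave}(2). At the pulse step the positions are $\mathsf Ax(t-1)$ plus a common nonnegative shift. By Lemma \ref{wave}(1)--(3), every agent on an edge of the pulse graph has $|q_i|\ge2\rho$, with the sign of its entry in $b(t)$. It is saturated, discards its gradient and moves exactly one unit. So (\ref{rec}) holds with
\[
\varpi(t)=\sum_{k=(t-1)\ell-1}^{t\ell-2}\varepsilon_k\qquad(\varepsilon_{-1}=0),
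\]
and with $\zeta(t)$ equal to $-\varepsilon_{(t-1)\ell+2}$ at no more than four agents and zero elsewhere. For large $L$ we have $\|\zeta(t)\|_1\le4\gamma\le1/(400L)$, which completes the induction.

It follows that $o(t)-o(t-1)\ge-\gamma+\ell\varepsilon_{t\ell}/2$. This is always at least $-\gamma$. It is nonnegative when $t\ell\le g^2\Lambda_0^2/T$, because then $y_i(t\ell)\le4g^2\Lambda_0^2$. Thus $o(t)\ge o(0)/2$ for
\[
t\ell\le\max\{\Lambda_0D,\ g^2\Lambda_0^2/T\},
\]
and agent $1$ is saturated in every odd round of this horizon.

To obtain an admissible instance, translate all positions and objective functions by a number $X$, and let $X\to\infty$ and $p_i(0)T\uparrow1$. On the fixed horizon, the increments of $y_i$ tend to $\pi T/2$ and $p_i(k)\to1/T$. In the limiting system every switching test is decided by a strict inequality. By induction on $k$, the trajectories, translated back, converge to the limiting one, and the tests eventually have the same outcomes. Assumption \ref{aP} holds with $\mu=10^{-5}$, since all degrees are at most three.
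\end{proof}

Theorems \ref{thA} and \ref{lowA} prove (\ref{law}). With $g=0$ the construction gives the bound $c\Lambda D$ for pure consensus. With $Ta_{ij}=1/400$ it gives the same bound for the single integrators of Remark \ref{first}.

\begin{theorem}\label{lowB}
Let $n\ge C$ be even, $\eta\ge8$, $\delta\ge Cn\rho T$ and $R\ge8\delta$. There is an instance of Algorithm B with $m=2$, $V_i=B(0,\rho)$, $f_i=0$ and $\mu=10^{-5}$, satisfying Assumption \ref{aH} with these $\delta$ and $R$, such that
\[
\Ks\ge c\,n^2\eta\cdot\frac{R}{\rho T}\cdot\frac R\delta .
\]
\end{theorem}
\begin{proof}
Let $\varphi=\arcsin(4\delta/R)$, $\mathbf t=(\cos\varphi,\sin\varphi)$, $\mathbf n=(-\sin\varphi,\cos\varphi)$ and $\mathbf e=(0,1)$. The upper agents have $H_i=\{x\in B(0,R/2):\langle x,\mathbf n\rangle\ge0\}$. The lower agents are their reflections in the horizontal axis. Assumption \ref{aH} holds with $\bar x=(-R/4,0)$ whenever $p_iT\ge1/2$. The unit of length is now $\upsilon=\rho T\sin\varphi$. Upper agent $s$ starts at rest at the boundary point $\upsilon x_s(0)\mathbf t$, where $\upsilon o(0)=R/4$.

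In the pulse graph, the agent at which $b(t)$ equals $-1$, if there is one, is joined to its image with effective weight $1/400$. If it is a center, it is also joined to each of its leaves. The effective weight of such an edge is the reciprocal of the difference between the two corresponding entries of $\mathsf Ax(t-1)$. By Lemma \ref{wave}(3), these weights lie in $[5\cdot10^{-6},10^{-4}]$.

Take $p_i=1/T$. We show by induction that upper agent $s$ is at $\upsilon x_s(t)\mathbf t$ at time $t\ell$, with $x$ obeying (\ref{rec}) and $\varpi=0$, as long as all distances to the origin lie in $[R/8,3R/8]$. The path step is unsaturated and parallel to $\mathbf t$. At the pulse step each leaf is unsaturated and moves by exactly $\upsilon\mathbf t$. The agent joined to its image has
\[
Tq_i=-P\mathbf e-\iota\upsilon\mathbf t,\qquad P\ge\delta/400,\quad\iota\in\{0,3\}.
\]
It is saturated, its velocity points out of the half-plane, and the unit direction of this velocity is within $6\upsilon/P$ of $-\mathbf e$. The projection keeps only the component along $\mathbf t$. Hence the agent moves by $\upsilon(-1+\zeta_i)\mathbf t$, where $|\zeta_i|\le2400\rho T/\delta\le1/(400L)$. This completes the induction.

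The increments of $o$ lie in $[-2\gamma,0]$, and $\upsilon(\xi_L+23)\le R/16$. By Lemma \ref{wave}, the distances remain in the required interval for $t\le R/(32\upsilon\gamma)$. Agent $1$ is saturated in every odd round of this horizon, whose length is at least $c\,n^2\eta R^2/(\delta\rho T)$ steps.

Now fix the resulting graphs on this horizon, and continue them in any admissible way. With $f_i=0$ and $V_i$ a ball, the dynamics are continuous in the states and gains, and saturation is an open condition. So the conclusion persists for $p_iT<1$ sufficiently close to $1$, and for such gains Assumption \ref{aP} holds with $\mu=10^{-5}$.
\end{proof}

\begin{remark}
Theorem \ref{lowB} matches Theorem \ref{thB} with $G=0$ whenever, in addition, $\delta\ge\rho T\log(2\kappa)$. Both examples use identical balls as velocity sets, so nonconvexity and nonuniformity of these sets cost nothing further in the worst case. The lower bounds concern the two algorithms of \cite{source}, with admissible gains close to $1/T$. We do not claim that the powers of $\mu$, the power of $\kappa$ in the gradient term of Theorem \ref{thB}, or the constants in Theorem \ref{rate} are optimal.
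\end{remark}

\section{Conclusions}
This note bounded the time during which velocity constraints unbalance the distributed optimization algorithms of \cite{source}. The bounds are polynomial, hold in every dimension and allow nonconvex velocity sets. Explicit examples showed that the averaging time, the travel time and the condition number of the position constraints multiply in the worst case. As a consequence, the asymptotic convergence of both algorithms was strengthened to an explicit rate.

\end{document}
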